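# A short proof of the bin packing inequalities for divisible item sizes in ATM network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kang, Park and Park showed that when item sizes are divisible and there are two bin capacities, one dividing the other, a packing exists exactly when one linear inequality per item size holds. This theorem justifies their integer programming model for ATM network design. We prove it by a single count: however the larger items have been packed, the number of places left for the next size is the same. The count gives necessity and sufficiency together, without a polyhedral theorem, a particular packing algorithm or an exchange argument. The item sizes must be divisible, but the bins may have arbitrary capacities. We also give a short proof that the design problem is NP-hard.

*Keywords:* Integer programming; Bin packing; Divisible sizes; Network design; Telecommunications

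## 1. Introduction

A leased line network based on asynchronous transfer mode (ATM) carries its traffic on virtual paths (VPs). Several link facilities may join the same two nodes, but a VP crossing between these nodes must lie entirely within one of them. Loading the facilities of an edge is therefore a bin packing problem, with the VPs as items and the facilities as bins. In practice the bandwidths are often *divisible*, meaning that each is a multiple of every smaller one.

Kang, Park and Park [4] studied the resulting VP-based network design problem (VPNDP). An instance consists of an undirected graph, a number of ports at each node, demands of given sizes between pairs of nodes, and a list of facility types. Each type has a capacity and a cost on each edge, and it occupies a given number of ports at both ends. One must install facilities within the port limits and route every demand on a path, using a single facility on each edge of that path. The total installation cost is to be minimized. The following hardness result is from [4]. We give a reduction that needs no gadgets.

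**Theorem 1.** *VPNDP is NP-hard. It remains so for any fixed list of demand sizes, with one facility type or with two types of divisible capacities.*

**Proof.** Given in Appendix A.1. □

Our main subject is Theorem 3 of [4], on which the model of that paper rests. For divisible item sizes and two divisible bin capacities, it replaces the assignment of items to bins by one inequality per size. Its proof in [4] has two separate parts. Necessity is obtained by applying the knapsack inequalities of Marcotte [7] to each bin and adding them. Sufficiency is obtained by defining a variant of the first-fit decreasing algorithm and deriving a contradiction from its first failure.

Several related results are known for divisible sizes. Coffman, Garey and Johnson [1] showed that first-fit decreasing minimizes the number of identical bins. For arbitrary capacities, Kim and Lee [5, Theorem 3.1] proved by an exchange argument that placing the items largest first succeeds whenever a packing exists. When all sizes and capacities are powers of one integer, they also obtained a criterion equivalent to that of [4], by an induction that rewrites the remaining capacity in that base after each item [5, Theorem 3.2]. Detti [2] treats the multiple knapsack problem with divisible sizes by splitting each capacity into one part per size.

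We replace both parts of the proof in [4] by one identity, which counts the places left for a size after an *arbitrary* packing of the larger items. The underlying observation, that the load of each bin is a multiple of the next size, already appears in the failure analysis of [4]. Counting free places level by level is also familiar from the construction of prefix codes under Kraft's inequality [6]. The simplification comes from using the count as an equality valid for every packing. Then there is no algorithm to analyze, and necessity needs no argument of its own.

Section 2 states the theorem, Section 3 applies it to the network model, and Section 4 concludes. The proofs are in Appendix A. The main one, in Appendix A.2, uses no other result.

## 2. Bin packing constraint

Let $T=\{1,\dots,n\}$ be a set of item types. There are $n_t\geqslant 0$ items of type $t$, each of positive integer size $a_t$. The sizes are *divisible* if $a_{t+1}\mid a_t$ for $t=1,\dots,n-1$. Equal sizes are allowed. A *packing* assigns each item to a bin so that the load of every bin, that is, the total size of its items, is at most its capacity.

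### 2.1. Two representations

Suppose that $m$ bins of each of the capacities $b_1$ and $b_2$ are available. As in [4], $m$ is large enough to bound the number of bins used of either kind. Let $\tilde y_i^f$ indicate whether bin $i$ of kind $f$ is used, and let $\tilde x_{it}^f$ count its items of type $t$. The explicit representation is

$$
\mathbf P=\Big\{(\tilde x,\tilde y)\in\mathbf Z_+^{2nm}\times\{0,1\}^{2m}:\ \sum_{t\in T}a_t\tilde x_{it}^f\leqslant b_f\tilde y_i^f\ \ \forall i,f,\quad \sum_{f=1}^2\sum_{i=1}^m\tilde x_{it}^f=n_t\ \ \forall t\Big\}.
$$

The aggregated representation records only the number $y_f$ of bins of each kind:

$$
\mathbf D=\Big\{y\in\mathbf Z_+^2:\ \sum_{t\in T}\Big\lfloor\frac{a_t}{a_k}\Big\rfloor n_t\leqslant\Big\lfloor\frac{b_1}{a_k}\Big\rfloor y_1+\Big\lfloor\frac{b_2}{a_k}\Big\rfloor y_2\ \ \forall k\in T\Big\}.
$$

The proof in [4] that these agree quotes the next result. We do not use it, and we recover it afterwards from Theorem 3.

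**Theorem 2** [7]. *For divisible sizes and an integer $b\geqslant0$, the convex hull of $K=\{x\in\mathbf Z_+^n:\sum_{t\in T}a_tx_t\leqslant b\}$ is*

$$
Q=\Big\{x\in\mathbf R_+^n:\ \sum_{t\in T}\Big\lfloor\frac{a_t}{a_k}\Big\rfloor x_t\leqslant\Big\lfloor\frac{b}{a_k}\Big\rfloor\ \ \forall k\in T\Big\}.
$$

**Proof.** Given in Appendix A.3. □

Part (b) of the main theorem below is Theorem 3 of [4], without its hypothesis $b_2\mid b_1$.

**Theorem 3.** *Let the item sizes be divisible.*

(a) *The items can be packed into a finite set $J$ of bins with arbitrary capacities $\beta_j\geqslant 0$ if and only if*

$$
\sum_{t\in T}\Big\lfloor\frac{a_t}{a_k}\Big\rfloor n_t\leqslant\sum_{j\in J}\Big\lfloor\frac{\beta_j}{a_k}\Big\rfloor,\qquad k\in T. \tag{1}
$$

(b) *In particular, a vector $y\in\mathbf Z_+^2$ with $y_1,y_2\leqslant m$ lies in $\mathbf D$ if and only if some $(\tilde x,\tilde y)\in\mathbf P$ satisfies $y_f=\sum_{i=1}^m\tilde y_i^f$ for $f=1,2$.*

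**Proof.** Given in Appendix A.2. □

Divisibility of the item sizes cannot be dropped. Two items of sizes 3 and 2 satisfy (1) for one bin of capacity 4, but they do not fit in it.

## 3. Modeling the network design problem

Let $y_f^e$ be the number of facilities of type $f\in F$, with capacity $b_f$, installed on edge $e$. Let $z_t^e$ be the number of VPs of size $a_t$ routed over $e$. If the demand sizes are divisible, Theorem 3(a) shows that these VPs can be loaded without splitting exactly when

$$
\sum_{t\in T}\Big\lfloor\frac{a_t}{a_k}\Big\rfloor z_t^e\leqslant\sum_{f\in F}\Big\lfloor\frac{b_f}{a_k}\Big\rfloor y_f^e,\qquad k\in T. \tag{2}
$$

For two facility types, writing $z_t^e$ as a sum of route variables turns (2) into the constraints (6) of the model MP in [4]. That model is therefore exact for divisible demand sizes, whether or not the facility capacities are divisible.

## 4. Concluding remarks

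For divisible sizes, each inequality in (1) has a direct meaning. Once the larger items are packed, its slack is the number of places for the current size minus the number of items that need one. This number does not depend on where the larger items went. Hence, when (1) holds, the items can be taken largest first and put into any bins with room. The success of the algorithm in [4] and Theorem 3.1 of [5] both follow.

## Appendix A

### A.1. Proof of Theorem 1

**Proof.** It is NP-complete to decide whether an undirected graph has a Hamiltonian path [3]. We adapt the standard reduction from this problem to the degree-constrained spanning tree problem [3].

Given a graph $G$ with at least two nodes, give every node two ports. Choose a node $s$, and require one demand of each size between $s$ and every other node. Take a facility type that uses one port and whose capacity is the total size of all demands. If a second type is wanted, give it twice that capacity and let it use two ports. Set all costs to zero.

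In a feasible design, the edges with a facility form a connected spanning subgraph of maximum degree at most two. Such a subgraph is a path or a cycle, so $G$ has a Hamiltonian path. Conversely, one facility of the first type on each edge of a Hamiltonian path respects the port limits and carries all demands. Thus even feasibility is NP-hard to decide. □

The longer reduction in [4] also shows hardness with unit capacities and only two node pairs. That refinement is not part of the theorem stated there, and we do not reprove it.

### A.2. Proof of Theorem 3

**Proof.** (a) Merging types of equal size changes neither the packing problem nor the conditions (1), so assume $a_1>\dots>a_n$. The left side of the $k$th inequality is then $n_k+\sum_{t<k}(a_t/a_k)n_t$.

Take any packing of the items of types $1,\dots,k-1$, and let $\ell_j$ be the load of bin $j$. Each $\ell_j$ is a multiple of $a_k$, and $\sum_j\ell_j=\sum_{t<k}a_tn_t$. So the largest number of items of size $a_k$ that can be added is

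$$
\sum_{j\in J}\Big\lfloor\frac{\beta_j-\ell_j}{a_k}\Big\rfloor=\sum_{j\in J}\Big\lfloor\frac{\beta_j}{a_k}\Big\rfloor-\sum_{t<k}\frac{a_t}{a_k}\,n_t .
$$

This is at least $n_k$ exactly when the $k$th inequality holds. Hence types $1,\dots,k$ can be packed if and only if types $1,\dots,k-1$ can be packed and the $k$th inequality holds. Induction on $k$, starting from the empty packing, proves (a).

(b) A point of $\mathbf P$ with $\sum_i\tilde y_i^f=y_f$ for $f=1,2$ describes a packing into $y_1$ bins of capacity $b_1$ and $y_2$ bins of capacity $b_2$. Since $y_1,y_2\leqslant m$, every such packing arises in this way. For these bins, (1) is the system defining $\mathbf D$. □

### A.3. Proof of Theorem 2

**Proof.** Theorem 3(a) for a single bin gives $K\subseteq Q$. The set $Q$ is a rational polytope, since its $k$th inequality bounds $x_k$. Let $x$ be a vertex of $Q$, and choose a positive integer $q$ such that $qx$ is integral. The item counts $qx$ satisfy (1) for $q$ bins of capacity $b$. By Theorem 3(a), $qx$ is a sum of $q$ points of $K$, so $x$ lies in the convex hull of $K$. □
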